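\documentclass[fleqn,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\begin{description}\item[Proof.]}{\item[$\Box\Box\Box$]\mbox{}\end{description}}
\newcommand{\nt}{{\sim}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\YY}{\mathbf{Y}}
\title{The Arithmetic of Deterministic Bayesian Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{flushleft}
\rule{130pt}{1pt}\\
$P\bigl((\alpha|\alpha\vee\alpha')\bigr)=1/2$\\
\emph{Give me three possibilities, and I will toss a fair coin}\\[-4pt]
\rule{70pt}{1pt}
\end{flushleft}

\begin{abstract}
Dambreville's Deterministic Bayesian Logic (DBL) has a freely nested conditional whose probability is the conditional probability.
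This paper asks what such a conditional imposes on the values of a finitely additive probability.
As soon as three disjoint events have positive probability, conditioning never changes the set of values, and the odds form a semifield.
For a strictly positive probability on a countable Boolean algebra with more than four elements, this invariance is also sufficient for a DBL conditional to exist, and the semifield is a complete invariant.
In contrast, no $\sigma$-complete algebra with more than four elements is a model of DBL.
Two more characterizations are proved, for at least two atomic propositions and strictly positive classical probabilities.
The functions which the logic can force as the probability of a proposition are exactly the quotients $N/(N+M)$, where $N,M$ are polynomials with non-negative integer coefficients.
In particular, some proposition always has probability $1/2$.
The constraints which the certainty of one proposition can put on the classical probability, in strictly positive models, are exactly the semialgebraic ones with integer coefficients.
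\end{abstract}

\section{Introduction}
Deterministic Bayesian Logic~\cite{dbl} adds to classical logic a conditional $(\psi|\phi)$, which may be nested without restriction.
Its probabilities satisfy
\begin{equation}\label{eq:thesis}
P\bigl((\psi|\phi)\bigr)\,P(\phi)=P(\phi\wedge\psi)
\end{equation}
for all propositions, an equation also known as Stalnaker's thesis.
In the last lines of~\cite{dbl}, Dambreville observes that the extension he has built gives each proposition a probability which is a rational function of the classical probabilities.
He uses this only to take a limit.

Which rational functions can be obtained, if the value must hold for \emph{every} extension?
More generally, which sets of numbers can be the values of a probability satisfying~(\ref{eq:thesis})?
The following example shows that nested conditionals do more arithmetic than one might expect.

\paragraph{A fair coin.}
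Let $\phi,\psi,\eta$ be exclusive and exhaustive classical propositions, and set
\begin{equation}\label{eq:coin}
\alpha=\phi\wedge\bigl(\psi\wedge(\eta|\neg\psi)\,\big|\,\neg\phi\bigr)\,,\qquad
\alpha'=\psi\wedge\bigl(\phi\wedge(\eta|\neg\phi)\,\big|\,\neg\psi\bigr)\,.
\end{equation}
\emph{If $P$ satisfies~(\ref{eq:thesis}) and $P(\phi),P(\psi),P(\eta)>0$, then $P\bigl((\alpha|\alpha\vee\alpha')\bigr)=1/2$.}
\begin{proof}
Let $\chi$ be incompatible with $\phi$.
In DBL, $\neg\phi\wedge(\chi|\neg\phi)$ is equivalent to $\chi$, so that
\[
P\bigl(\phi\wedge(\chi|\neg\phi)\bigr)=\frac{P(\chi)}{P(\neg\phi)}-P(\chi)=\frac{P(\phi)}{P(\neg\phi)}\,P(\chi)\,.
\]
The same holds with $\psi$ in place of $\phi$.
Hence $\alpha$ and $\alpha'$ both have the positive probability
$\frac{P(\phi)}{P(\neg\phi)}\frac{P(\psi)}{P(\neg\psi)}P(\eta)$.
They are incompatible, and~(\ref{eq:thesis}) concludes.
\end{proof}
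The last step is von Neumann's way of correcting a biased coin~\cite{neumann}.
Here, however, no independent tosses have been assumed.

\paragraph{Triviality and tenability.}
After Lewis~\cite{lewis}, several authors asked which single probability spaces can satisfy~(\ref{eq:thesis}).
Trivial cases apart, H\'ajek~\cite{hajek} excluded the probabilities with finitely many values, because some conditional probability is then not a value.
Hall~\cite{hall} excluded atoms when the conditional obeys modus ponens.
These two results assume less about the conditional than we do, and they give necessary conditions only.
On the positive side, van Fraassen~\cite{fraassen} and Bacon~\cite{bacon} built conditionals satisfying~(\ref{eq:thesis}) on sufficiently rich spaces.
Dambreville~\cite{dbl,ext} obtained them by extending a Boolean algebra, for a weak version DBL$_\ast$ of his logic.
We know of no earlier condition which is both necessary and sufficient on countable algebras, that is, on the algebras generated by countable languages.

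\paragraph{Conditional event algebras and Bernoulli factories.}
Events of prescribed constant probability are known in the product space algebra of conditional events~\cite{goodman}.
There, as in~\cite{fgh}, one particular extension of the probability is chosen.
Mossel and Peres~\cite{mossel} studied the coins which a finite automaton can produce from independent throws of a die.
This leads to quotients of polynomials with non-negative coefficients.
With three faces or more, these do not exhaust the rational functions with values in $(0,1)$, as Paes Leme and Schneider~\cite{paesleme} recently showed.
The same quotients appear below, although we neither choose an extension nor assume independent throws.

\paragraph{Bayesian logic.}
Andersen and Hooker~\cite{andersen} handle non-linear constraints on probabilities, stated numerically and outside the propositional language.
It turns out that DBL expresses such constraints without any numeral.
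This is a universality statement in the spirit of Mn\"ev's theorem~\cite{mnev}.

\paragraph{Contribution.}
All probabilities are finitely additive. Four results are proved.
\begin{enumerate}
\item If a probability satisfies~(\ref{eq:thesis}) and is positive on three disjoint events, then all its conditional probabilities have the same range (proposition~\ref{prop:stable}).
For strictly positive probabilities on countable algebras with more than four elements, this property is equivalent to the existence of a DBL conditional.
These spaces are classified by the countable semifields of positive reals (proposition~\ref{prop:class}).
\item A $\sigma$-complete model of DBL has at most four elements (proposition~\ref{prop:sigma}).
\item The functions forced as the probability of a proposition are exactly the quotients $N/(N+M)$ of polynomials with non-negative integer coefficients (proposition~\ref{prop:forced}).
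\item The constraints expressed by one proposition, in strictly positive models, are exactly the semialgebraic ones with integer coefficients (proposition~\ref{prop:semialg}).
\end{enumerate}
Results 3 and 4 concern languages with at least two atomic propositions, and strictly positive classical probabilities.
The necessity in result 1 and the construction in result 3 use only the first four axioms of DBL, which are close to van Fraassen's logic CE.

Section~\ref{sec:def} fixes the definitions.
Section~\ref{sec:copies} shows that a model contains many scaled copies of itself, and deduces the invariance of the range.
Section~\ref{sec:models} builds and classifies the models.
Section~\ref{sec:prop} returns to the propositions.
The longer proofs are in the appendices.

\section{Definition of the framework}\label{sec:def}
\subsection{Conditional models}
\emph{Events} are the elements of a Boolean algebra $(\BB,\cup,\cap,\nt,\emptyset,\Omega)$ with $\emptyset\ne\Omega$.
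An event is \emph{proper} if it differs from $\emptyset$ and $\Omega$.
The following conditions on a map $f:\BB\times\BB\to\BB$ come from~\cite{dbl}; $f(B,A)$ is read ``$B$ given $A$''.
\begin{description}
\item[$\quad\beta1$.] If $\emptyset\ne A\subset B$, then $f(B,A)=\Omega$.
\item[$\quad\beta2$.] $f(B\cup C,A)\subset f(B,A)\cup f(C,A)$.
\item[$\quad\beta3$.] $A\cap f(B,A)\subset B$.
\item[$\quad\beta4$.] $f(\nt B,A)=\nt f(B,A)$.
\item[$\quad\beta5$.] If $f(B,A)=B$, then $f(A,B)=A$.
\end{description}
We call $(\BB,f)$ a \emph{basic model} if $\beta1$--$\beta4$ hold, and a \emph{model of DBL} if $\beta5$ holds too.
A \emph{model of DBL$_\ast$} is a basic model in which $f(B,A)=B$ implies $f(B,\nt A)=B$.

\paragraph{Elementary properties.}
In a basic model, for $A\ne\emptyset$, the map $f(\cdot,A)$ is a Boolean endomorphism, and
\begin{equation}\label{eq:basic}
f(A,A)=\Omega\,,\qquad A\cap f(B,A)=A\cap B\,,\qquad f\bigl(f(B,A),A\bigr)=f(B,A)\,.
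\end{equation}
In a model of DBL, the set $I_f(A)=\{B\,/\,f(B,A)=B\}$ is a subalgebra for every $A$, and
\begin{equation}\label{eq:dbl}
f(B,\emptyset)=f(B,\Omega)=B\,,\qquad B\in I_f(A)\Leftrightarrow A\in I_f(B)\,,\qquad I_f(\nt A)=I_f(A)\,.
\end{equation}
These are the algebraic forms of theorems of~\cite{dbl}. We recall the argument.
\begin{proof}
By $\beta1$, $f(\Omega,A)=f(A,A)=\Omega$.
If $B\subset C$, then $\Omega=f(\nt B\cup C,A)\subset\nt f(B,A)\cup f(C,A)$.
So $f(\cdot,A)$ is increasing, and it is an endomorphism by $\beta2$ and $\beta4$.
The second identity of~(\ref{eq:basic}) is $\beta3$ applied to $B$ and $\nt B$.
The third follows, since $f(X,A)=f(X\cap A,A)$ for all $X$.

The second identity also gives $f(B,\Omega)=B$.
For $B\ne\emptyset$ we have $f(\emptyset,B)=\emptyset$, hence $f(B,\emptyset)=B$ by $\beta5$; the case $B=\emptyset$ follows by $\beta4$.
Thus $I_f(A)$ is always the fixed set of an endomorphism.
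The symmetry is $\beta5$, and it gives $I_f(\nt A)=I_f(A)$ because each $I_f(B)$ is closed under complement.
\end{proof}

\subsection{Probabilities}
Let $P$ be a finitely additive probability on $\BB$.
For $P(A)>0$, write $P_A(X)=P(X\cap A)/P(A)$.
For $0<P(A)<1$, the \emph{odds} of $A$ are $o(A)=P(A)/P(\nt A)$.
We say that $P$ is:
\begin{itemize}
\item \emph{non-degenerate}, if three disjoint events have positive probability;
\item \emph{range-stable}, if $P_A$ has the same range as $P$ whenever $P(A)>0$;
\item \emph{strictly positive}, if $P(A)>0$ for all $A\ne\emptyset$; then $(\BB,P)$ is a \emph{probability algebra};
\item \emph{Bayesian} for $f$, if $P\bigl(f(B,A)\bigr)P(A)=P(A\cap B)$ for all $A,B$.
\end{itemize}
By~(\ref{eq:basic}), $P$ is Bayesian exactly when $f(B,A)=B$ implies $P(A\cap B)=P(A)P(B)$.
This is the multiplicativity of~\cite{dbl}, read in a model.
A probability algebra is non-degenerate exactly when it has more than four elements.
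Embeddings and isomorphisms of probability algebras are required to preserve the probability.

\subsection{Language and realizations}
The propositions are built from a finite set $\Theta$ by means of $\neg$, $\rightarrow$ and $(\cdot|\cdot)$, with the usual abbreviations.
\emph{Throughout, $\Theta$ has at least two elements.}
Let $\sigma_1,\dots,\sigma_n$, with $n=2^{|\Theta|}$, be the complete conjunctions of literals.
The strictly positive classical probabilities form the open simplex
\[
\Delta=\bigl\{\pi\in(0,1)^n\;/\;\pi_1+\dots+\pi_n=1\bigr\}\,.
\]
An \emph{assignment} $H$ maps the propositions to events, respects the Boolean connectives, and satisfies $H\bigl((\psi|\phi)\bigr)=f\bigl(H(\psi),H(\phi)\bigr)$.
It is determined by the partition $H(\sigma_1),\dots,H(\sigma_n)$, which may be chosen freely.

A \emph{realization} of $\pi\in\Delta$ consists of a basic model, a Bayesian probability $P$, and an assignment $H$ with $P\bigl(H(\sigma_i)\bigr)=\pi_i$ for all $i$.
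We then write $P(\phi)$ for $P\bigl(H(\phi)\bigr)$.
The realization is \emph{strict} if the model is a model of DBL and $P$ is strictly positive.

\section{Theorems on copies}\label{sec:copies}
In this section, $(\BB,f)$ is a basic model and $P$ is a non-degenerate Bayesian probability.

\subsection{Transfers and copies}
For $0<P(A)<1$, the \emph{transfer into $A$} is the map
\[
t_A(X)=A\cap f(X,\nt A)\,,\qquad\mbox{defined for }X\subset\nt A\,.
\]
It plays the role of the transposition $T$ in the construction of~\cite{dbl}.
It preserves $\emptyset$, $\cup$ and $\cap$, and by~(\ref{eq:basic}),
\begin{equation}\label{eq:transfer}
P\bigl(t_A(X)\bigr)=\frac{P(X)}{P(\nt A)}-P(X)=o(A)\,P(X)\,.
\end{equation}

A \emph{copy of ratio $\lambda>0$} is a map $c:\BB\to\BB$ which preserves $\emptyset$, $\cup$ and $\cap$, and satisfies $P\bigl(c(X)\bigr)=\lambda P(X)$.
Its \emph{support} is $c(\Omega)$.
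It is \emph{in $A$} if $c(\Omega)\subset A$.
Two copies are \emph{disjoint} if their supports are.
For copies $c,d$ of ratios $\lambda,\mu$, the following rules are immediate.
\begin{description}
\item[$\quad$Composition.] $c\circ d$ is a copy in $c(\Omega)$, of ratio $\lambda\mu$.
If $d$ and $d'$ are disjoint, so are $c\circ d$ and $c\circ d'$.
\item[$\quad$Union.] If $c$ and $d$ are disjoint, $X\mapsto c(X)\cup d(X)$ is a copy of ratio $\lambda+\mu$.
\item[$\quad$Transfer.] If $c$ is in $\nt A$ and $P(A)>0$, then $t_A\circ c$ is a copy in $A$, of ratio $o(A)\lambda$.
\item[$\quad$Conditioning.] If $c$ is in $U$, then $X\mapsto f\bigl(c(X),U\bigr)$ is a copy of ratio $\lambda/P(U)$.
\end{description}

\subsection{Theorems}
\subsubsection{Three equal copies}\label{th:three}
\emph{Let $A_1,A_2,A_3$ be a partition of $\Omega$ into events of positive probability.
There are copies $u_1,u_2,u_3$, in $A_1,A_2,A_3$ respectively, with the same ratio $o(A_1)o(A_2)o(A_3)$.}

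Interpretation: a transfer acts on a part of the universe only, but two transfers taken in both orders cover the whole universe at one scale.
\begin{proof}
Write $t_i=t_{A_i}$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, set
\begin{equation}\label{eq:three}
u_i(X)=t_i\Bigl(t_j\bigl(t_k(X\setminus A_k)\bigr)\cup t_k\bigl(t_j(X\cap A_k)\bigr)\Bigr)\,.
\end{equation}
Every transfer is applied within its domain.
The two terms of the union preserve $\emptyset$, $\cup$ and $\cap$ as functions of $X$, and they lie in the disjoint events $A_j$ and $A_k$.
So $u_i$ preserves $\emptyset$, $\cup$ and $\cap$.
By~(\ref{eq:transfer}), $u_i(X)$ has probability $o(A_i)o(A_j)o(A_k)\bigl(P(X\setminus A_k)+P(X\cap A_k)\bigr)$.
\end{proof}

\subsubsection{Copies everywhere}\label{th:every}
\emph{If $P(A)>0$, there is a copy in $A$.}
\begin{proof}
By non-degeneracy there is a partition $A_1,A_2,A_3$ as above.
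Number it so that $A'=A\cap A_1$ has positive probability, and apply~\ref{th:three} to $A'$, $A_2$, $\nt(A'\cup A_2)$.
\end{proof}

\subsubsection{Complementary copies}\label{th:compl}
\emph{If $v\in(0,1)$ is a value of $P$, there are copies $e,e'$ of ratios $v$ and $1-v$ whose supports are complementary.}

Interpretation: the whole universe can be reproduced independently of a coin of bias $v$.
\begin{proof}
Let $P(A)=v$, and let $c$ be a copy in $\nt A$, of ratio $\lambda$.
The copy $d=t_A\circ c$ is disjoint from $c$ and has ratio $\lambda v/(1-v)$.
So $U=c(\Omega)\cup d(\Omega)$ has probability $\lambda/(1-v)$.
Set $e(X)=f\bigl(d(X),U\bigr)$ and $e'(X)=f\bigl(c(X),U\bigr)$.
The ratios are $v$ and $1-v$.
The supports are complementary, since $f(\cdot,U)$ is an endomorphism sending $U$ to $\Omega$.
\end{proof}

\subsection{Stability of the range}
\begin{proposition}\label{prop:stable}
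Every non-degenerate Bayesian probability on a basic model is range-stable.
\end{proposition}
\begin{proof}
Every value of $P_A$ is a value of $P$, since $P_A(B)=P\bigl(f(B,A)\bigr)$.
Conversely, fix $B$ with $v=P(B)\in(0,1)$.
Say that $A$ is \emph{divisible} if $P(X)=vP(A)$ for some $X\subset A$.
We have to show that every event is divisible.

Null events are divisible, and so is the union of two disjoint divisible events.
The support of a copy $c$ is divisible, with witness $c(B)$.
If $A$ is divisible with witness $X$, then $\nt A$ is divisible: take $t_{\nt A}(X)$ if $0<P(A)<1$, take $B\setminus A$ if $P(A)=0$, and take $\emptyset$ if $P(A)=1$.
Since $A=\nt\bigl(\nt(A\cup Y)\cup Y\bigr)$ for disjoint $A$ and $Y$, we obtain:
\begin{equation}\label{eq:cancel}
\mbox{if $A\cap Y=\emptyset$, and $Y$ and $A\cup Y$ are divisible, then $A$ is divisible.}
\end{equation}

Take $e,e'$ from~\ref{th:compl}, and let $E=e(\Omega)$, so that $P(E)=v$ and $\nt E=e'(\Omega)$.
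It suffices to treat the events $A$ of positive probability which lie in $E$ or in $\nt E$.

Let $A\subset E$ and $r=P_E(A)$.
As $r$ is a positive value of $P$, there is a copy $g$ of ratio $r$: use~\ref{th:compl}, or the identity if $r=1$.
The event $Y=e'\bigl(g(\Omega)\bigr)$ is the support of a copy, and it is disjoint from $A$.
Now $P(A)=vr$ and $P(Y)=(1-v)r$.
So $A\cup Y$ is divisible with witness $A$, and~(\ref{eq:cancel}) applies.

If $A\subset\nt E$, take $r=P_{\nt E}(A)$, a copy $g$ of ratio $r$, and $Y=e\bigl(g(\Omega)\bigr)$.
Then $P(A)=(1-v)r$ and $P(Y)=vr$.
So $A\cup Y$ is divisible with witness $Y$, and~(\ref{eq:cancel}) applies again.
\end{proof}

\paragraph{Comparison with the known obstructions.}
Consider the algebra of subsets of $[0,1)$ generated by the half-open intervals with endpoints in
\[
\bigl(\mathbb{Q}\cap[0,\tfrac12]\bigr)\cup\bigl(\mathbb{Q}(\sqrt2)\cap[\tfrac12,1]\bigr)\,,
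\]
with length as the probability.
Every event splits into arbitrarily small pieces.
The range is $\mathbb{Q}(\sqrt2)\cap[0,1]$, so every conditional probability is a value.
Neither H\'ajek's obstruction nor Hall's is present.
Yet conditioning on $[0,\frac12)$ leaves only rational values, so this probability is Bayesian for no basic model on the algebra.

\section{Models}\label{sec:models}
\subsection{Semifields and coin algebras}
A \emph{semifield} means here a non-empty subset of $(0,\infty)$ closed under sum, product and quotient.
It need not be closed under positive differences.

Given a semifield $S$, the \emph{coin algebra} $\CC_S$ consists of the subsets of $\{0,1\}^{S\times\mathbb{N}}$ which depend on finitely many coordinates.
Its probability makes the coordinates independent, and coordinate $(s,k)$ equals $1$ with odds $s$.
Every non-empty event has its probability in $S$.
So, for $A\ne\emptyset$, all the odds of $P_A$ belong to $S$.
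Each $s\in S$ is attained, by a coordinate $(s,k)$ on which $A$ does not depend.
Thus $\CC_S$ is a non-degenerate, range-stable probability algebra, whose set of odds is $S$.

\begin{proposition}\label{prop:semifield}
Let $P$ be a non-degenerate, range-stable probability on $\BB$, and let $S$ be its set of odds.
\begin{enumerate}
\item $S$ is a semifield, and it contains every positive value of $P$.
\item \emph{(Splitting.)} For any $s_1,\dots,s_m\in S$, every event of positive probability has a partition with probabilities proportional to $s_1,\dots,s_m$.
\item If $P$ is strictly positive, every finite probability algebra whose atoms have their probabilities in $S$ embeds into $(\BB,P)$.
If $\BB$ is moreover countable, then $(\BB,P)$ is isomorphic to $\CC_S$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $X,Y$ are disjoint events of positive probability, then $P(X)/P(Y)\in S$, by conditioning on $X\cup Y$.
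In particular, $S$ is closed under inversion.
Let $s,s'\in S$.
Take $A$ with odds $s$, and cut each of $A$ and $\nt A$ in the proportion $s':1$.
The four cells have probabilities proportional to $ss',s,s',1$.
Hence $ss'$ and $s+s'$ belong to $S$.
A positive value of $P$ is $1$ or has the form $s/(1+s)$, so it belongs to $S$.

2. For $m\ge2$, cut off a part with relative odds $s_1/(s_2+\dots+s_m)$, and continue in the remainder.

3. Let $\FF\subset\FF'$ be finite probability algebras whose atoms have their probabilities in $S$.
An embedding of $\FF$ into $\BB$ extends to $\FF'$, by splitting the image of each atom of $\FF$.
The case $\FF=\{\emptyset,\Omega\}$ is the first claim.
The same extension property holds for $\CC_S$.
If $\BB$ is countable, so are $S$ and $\CC_S$, and a back-and-forth enumeration gives the isomorphism.
\end{proof}
When $S$ is the positive part of a field, the last assertion is a case of Akin's classification of good measures on the Cantor space~\cite{akin}.

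\subsection{Construction of a model for DBL}
\paragraph{Schemes.}
A \emph{scheme} on a probability algebra is a symmetric relation $\bowtie$ between proper events such that:
\begin{itemize}
\item for every proper $A$, the set $I(A)=\{\emptyset,\Omega\}\cup\{X\,/\,X\bowtie A\}$ is a subalgebra;
\item $X\bowtie A$ implies $P(X\cap A)=P(X)P(A)$.
\end{itemize}
A scheme is a partial specification of the logical independence.
An event is \emph{used} if it is related to some event.
As in~(\ref{eq:dbl}), symmetry gives $I(\nt A)=I(A)$.

For $A$ proper, the pair $(B,A)$ is \emph{settled by $X$} if $X\in I(A)$ and $X\cap A=B\cap A$.
There is at most one such $X$.
Indeed, the symmetric difference $D$ of two of them belongs to $I(A)$ and misses $A$, so $P(D)P(A)=0$ and $D=\emptyset$.

\begin{proposition}\label{prop:step}
Let $(\BB,P)$ be a non-degenerate, range-stable probability algebra, and let $A,B\in\BB$ with $A$ proper.
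Every finite scheme extends to a finite scheme in which $(B,A)$ is settled, and in which every new pair has $A$ or $\nt A$ as a member.
\end{proposition}
See appendix~\ref{app:step} for the proof.

\begin{proposition}\label{prop:complete}
Let $(\BB,P)$ be a countable, non-degenerate, range-stable probability algebra, with a finite scheme.
There is a model $(\BB,f)$ of DBL for which $P$ is Bayesian, and such that $f(B,A)=X$ whenever $(B,A)$ is settled by $X$.
\end{proposition}
Such an $f$ is called a \emph{completion} of the scheme.
\begin{proof}
Enumerate the pairs $(B,A)$ with $A$ proper, and apply proposition~\ref{prop:step} to each in turn.
The union of the resulting chain is a scheme in which all these pairs are settled.
Let $f(B,A)$ be the event which settles $(B,A)$, and set $f(B,\emptyset)=f(B,\Omega)=B$.

For $A$ proper, $X\mapsto X\cap A$ is a Boolean isomorphism from $I(A)$ onto the algebra of subevents of $A$.
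The event $f(B,A)$ is the inverse image of $B\cap A$.
This gives $\beta1$--$\beta4$, and $P\bigl(f(B,A)\bigr)P(A)=P\bigl(f(B,A)\cap A\bigr)=P(B\cap A)$.
For $A\in\{\emptyset,\Omega\}$ these properties are trivial.
Finally, $f(B,A)=B$ holds if and only if $A\bowtie B$ or one of $A,B$ is not proper.
This condition is symmetric, whence $\beta5$.
\end{proof}

\paragraph{Remark.}
The refinement used for proposition~\ref{prop:step} is the product step of~\cite[section~4.2]{dbl}, carried out inside a given algebra.
What is added is the control of symmetry, which gives $\beta5$.
The model of full DBL proposed in~\cite[section~5.3]{dbl} cannot serve here.
It identifies propositions which have equal probability under all strictly positive multiplicative probabilities.
If there is any such probability, this identification does not respect conjunction: it identifies the propositions $\alpha$ and $\alpha'$ of~(\ref{eq:coin}), but not $\alpha\wedge\alpha$ and $\alpha\wedge\alpha'$.

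\subsection{Classification of the countable spaces}
\begin{proposition}\label{prop:class}
Let $(\BB,P)$ be a countable probability algebra with more than four elements.
The following conditions are equivalent:
\begin{enumerate}
\item $P$ is Bayesian for some basic model $(\BB,f)$;
\item $P$ is Bayesian for some model $(\BB,f)$ of DBL;
\item $P$ is range-stable;
\item $(\BB,P)$ is isomorphic to $\CC_S$ for a countable semifield $S$.
\end{enumerate}
The semifield is unique, being the set of odds of $P$, and every countable semifield occurs.
\end{proposition}
\begin{proof}
Clearly 2 implies 1.
Proposition~\ref{prop:stable} shows that 1 implies 3.
Proposition~\ref{prop:complete}, with the empty scheme, shows that 3 implies 2.
The rest is proposition~\ref{prop:semifield} and the properties of $\CC_S$.
\end{proof}
Interpretation: on countable spaces, the symmetry of logical independence costs nothing.
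The first four axioms already exclude every space which DBL excludes.

\subsection{Countable disjunctions}
The situation changes when countable unions exist. No probability is involved in the next statement.
\begin{proposition}\label{prop:sigma}
A model of DBL whose Boolean algebra is $\sigma$-complete has at most four elements.
\end{proposition}
See appendix~\ref{app:sigma} for the proof.

Thus countability cannot be dropped from proposition~\ref{prop:class}.
The Lebesgue measure algebra of $[0,1]$ is range-stable, but it carries no model of DBL.
It does carry a model of DBL$_\ast$ for which the measure is Bayesian.
Indeed, all separable non-atomic measure algebras of mass one are isomorphic~\cite[\S41]{halmos}.
For each pair $\{A,\nt A\}$ of proper events, one may therefore choose an involutive automorphism $T_A=T_{\nt A}$ which exchanges $A$ and $\nt A$ and carries $P_A$ to $P_{\nt A}$.
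It remains to set $f(B,A)=(B\cap A)\cup T_A(B\cap A)$ and $f(B,\emptyset)=f(B,\Omega)=B$.

\section{Probability of the propositions}\label{sec:prop}
\subsection{Polynomials}
\begin{proposition}\label{prop:poly}
Let $N_1,\dots,N_r$ be non-zero polynomials in $n$ variables with non-negative integer coefficients.
There are propositions $\alpha_1,\dots,\alpha_r$ such that, in every realization of every $\pi\in\Delta$:
\begin{itemize}
\item the events $H(\alpha_k)$ are disjoint, and their union is strictly contained in $H(\sigma_1)$;
\item $P(\alpha_k)=\kappa N_k(\pi)$, where $\kappa>0$ does not depend on $k$.
\end{itemize}
Every antecedent occurring in the $\alpha_k$ is classical, and is neither a tautology nor a contradiction.
\end{proposition}
See appendix~\ref{app:poly} for the proof.

\subsection{Forced probabilities}
\begin{proposition}\label{prop:forced}
For a function $R:\Delta\to[0,1]$, the following conditions are equivalent:
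\begin{enumerate}
\item some proposition $\phi$ satisfies $P(\phi)=R(\pi)$ in every realization of every $\pi\in\Delta$;
\item some proposition $\phi$ satisfies $P(\phi)=R(\pi)$ in every strict realization of every $\pi\in\Delta$;
\item $R=N/(N+M)$, where $N$ and $M$ are polynomials with non-negative integer coefficients, not both zero.
\end{enumerate}
In condition 1, the proposition can be chosen with at most one non-classical antecedent.
\end{proposition}
\begin{proof}
Assume 3.
If $N=0$ or $M=0$, take $\bot$ or $\top$ respectively.
Otherwise, proposition~\ref{prop:poly} applied to $N,M$ gives $\alpha_1,\alpha_2$, and $\phi=(\alpha_1|\alpha_1\vee\alpha_2)$ satisfies 1.
Clearly 1 implies 2.

Assume 2.
Choose algebraically independent positive reals $x=(x_1,\dots,x_n)$.
Let $S$ be the set of numbers $N(x)/M(x)$, for non-zero polynomials $N,M$ with non-negative integer coefficients.
It is a countable semifield.
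By proposition~\ref{prop:class}, the probability $P$ of $\CC_S$ is Bayesian for a model of DBL.
By splitting, choose $H$ with $P\bigl(H(\sigma_i)\bigr)=x_i/(x_1+\dots+x_n)$.

For $\pi\in\Delta$, define $\mathrm{ev}_\pi$ on $S\cup\{0\}$ by $N(x)/M(x)\mapsto N(\pi)/M(\pi)$ and $0\mapsto0$.
Algebraic independence makes this well defined.
The map is positive on $S$, and it preserves $1$, sums and products.
Since $P$ takes its values in $S\cup\{0\}$, the function $\mathrm{ev}_\pi\circ P$ is a strictly positive Bayesian probability on the same model.
It gives probability $\pi_i$ to $H(\sigma_i)$, so we have a strict realization of $\pi$.

Hence $R(\pi)=\mathrm{ev}_\pi\bigl(P(H(\phi))\bigr)$ for all $\pi$.
If $H(\phi)$ is not proper, $R$ is the constant $0$ or $1$.
Otherwise the odds of $H(\phi)$ are some $N(x)/M(x)$, and $R=N/(N+M)$.
\end{proof}
The proof also yields one model of full DBL, with one assignment, on which every $\pi\in\Delta$ has a strictly positive Bayesian extension.

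{\bf Corollary.}
\emph{A number $q\in[0,1]$ is the probability of some fixed proposition in all realizations of all $\pi\in\Delta$ if and only if $q$ is rational.}

Likewise, for atomic $\theta_1,\theta_2$, each of $P(\theta_1)/2$, $P(\theta_1)^2$ and $P(\theta_1)P(\theta_2)$ is the forced probability of a proposition.

\paragraph{About the hypotheses.}
Some positivity of $\pi$ is necessary.
By~(\ref{eq:basic}), every $\{0,1\}$-valued probability on a basic model is Bayesian, and it never takes the value $1/2$.
Two atomic propositions are necessary too.
On a four-element probability algebra the empty scheme settles every pair, which gives a model of DBL whose only values are $0,p,1-p,1$.

\subsection{Constraints expressed by a proposition}
For a proposition $\phi$, define
\[
Z(\phi)=\bigl\{\pi\in\Delta\;/\;P(\phi)=1\mbox{ in some strict realization of }\pi\bigr\}\,.
\]
This is the set of classical probabilities which remain available once $\phi$ is adopted as a premise.
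For a classical $\phi$, it is $\Delta$ or is empty.
\begin{proposition}\label{prop:semialg}
A subset of $\Delta$ has the form $Z(\phi)$ if and only if it is defined by a finite Boolean combination of polynomial inequalities with integer coefficients.
\end{proposition}
See appendix~\ref{app:semialg} for the proof.

Interpretation: the logic alone forces only rational constants, but a premise may force an irrational one.
For example, some proposition can be certain exactly when $P(\theta_1)=1/\sqrt2$.

\section{Conclusion}
A conditional satisfying the first four axioms of DBL and the Bayes equation makes a non-degenerate probability space contain scaled copies of itself.
These copies add, multiply and divide the odds.
This has given exact descriptions of the countable probability algebras which carry a conditional, of the probabilities forced on the open simplex, and of the constraints which a premise expresses in strict realizations.
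The symmetry axiom excludes no further countable probability algebra, but it excludes all $\sigma$-complete algebras with more than four elements.

Two questions are left open.
We have not classified the uncountable probability algebras which carry a model of DBL.
Nor do we know the least nesting depth of a proposition whose forced probability is a given rational number.

\begin{thebibliography}{99}
\bibitem{akin} E.~Akin, Good measures on Cantor space, \emph{Trans. Amer. Math. Soc.} 357 (2005), 2681--2722.
\bibitem{andersen} K.~A.~Andersen and J.~N.~Hooker, Bayesian logic, \emph{Decision Support Systems} 11 (1994), 191--210.
\bibitem{bacon} A.~Bacon, Stalnaker's thesis in context, \emph{Review of Symbolic Logic} 8 (2015), 131--163.
\bibitem{dbl} F.~Dambreville, Deterministic Bayesian Logic, arXiv:cs/0411097.
\bibitem{ext} F.~Dambreville, Extension of Boolean algebra by a Bayesian operator; application to the definition of a Deterministic Bayesian Logic, arXiv:1109.6402.
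\bibitem{fgh} T.~Flaminio, L.~Godo and H.~Hosni, Boolean algebras of conditionals, probability and logic, \emph{Artificial Intelligence} 286 (2020); arXiv:2006.04673.
\bibitem{fraassen} B.~C.~van Fraassen, Probabilities of conditionals, in W.~Harper and C.~Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol.~I, Reidel, 1976.
\bibitem{goodman} I.~R.~Goodman, R.~P.~S.~Mahler and H.~T.~Nguyen, \emph{Mathematics of Data Fusion}, Kluwer, 1997.
\bibitem{hajek} A.~H\'ajek, Probabilities of conditionals---revisited, \emph{J. Philosophical Logic} 18 (1989), 423--428.
\bibitem{hall} N.~Hall, Back in the CCCP, in E.~Eells and B.~Skyrms (eds.), \emph{Probability and Conditionals}, Cambridge University Press, 1994.
\bibitem{halmos} P.~R.~Halmos, \emph{Measure Theory}, Van Nostrand, 1950.
\bibitem{lewis} D.~Lewis, Probabilities of conditionals and conditional probabilities, \emph{Philosophical Review} 85 (1976), 297--315.
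\bibitem{mnev} N.~E.~Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, \emph{Lecture Notes in Math.} 1346 (1988), 527--543.
\bibitem{mossel} E.~Mossel and Y.~Peres, New coins from old: computing with unknown bias, \emph{Combinatorica} 25 (2005), 707--724.
\bibitem{neumann} J.~von Neumann, Various techniques used in connection with random digits, \emph{National Bureau of Standards Applied Math. Series} 12 (1951), 36--38.
\bibitem{paesleme} R.~Paes Leme and J.~Schneider, Note on finite-automata Bernoulli factories for rational functions, arXiv:2606.29595.
\bibitem{tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, University of California Press, 1951.
\end{thebibliography}

\appendix
\section{Proof: extension of a scheme}\label{app:step}
We prove proposition~\ref{prop:step}.
Let $\FF$ be a finite subalgebra containing $A$, $B$ and all the used events.
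In particular, $I(A)\subset\FF$.

\paragraph{Refinement.}
Let $J$ be an atom of $I(A)$.
Then $P(J\cap A)=P(J)P(A)>0$ and $P(J\setminus A)=P(J)P(\nt A)>0$.
Let $a$ range over the atoms of $\FF$ in $J\cap A$, and $b$ over those in $J\setminus A$.
By splitting, partition each $a$ into events $a_b$ in proportion to the numbers $P(b)$.
Partition each $b$ into events $b_a$ in proportion to the numbers $P(a)$.
Thus
\[
P(a_b)=\frac{P(a)P(b)}{P(J)P(\nt A)}\,,\qquad P(b_a)=\frac{P(a)P(b)}{P(J)P(A)}\,.
\]
The events $K_{ab}=a_b\cup b_a$ form a partition of $J$.
Do this for every $J$, and let $\KK$ be the algebra whose atoms are all the $K_{ab}$.

\paragraph{Properties of $\KK$.}
Since $P(a_b)/P(b_a)=P(A)/P(\nt A)$, we have $P(K_{ab}\cap A)=P(K_{ab})P(A)$.
So every element of $\KK$ is stochastically independent of $A$ and of $\nt A$.

Next, $\KK\cap\FF=I(A)$.
The inclusion $\supset$ is clear.
Let $X\in\KK\cap\FF$, and let $a,b$ belong to the same $J$.
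The atom $K_{ab}$ of $\KK$ meets the atoms $a$ and $b$ of $\FF$, so
\[
a\subset X\iff K_{ab}\subset X\iff b\subset X\,.
\]
As this holds for all such $a,b$, the event $X$ contains $J$ or misses $J$.
Hence $X\in I(A)$.

\paragraph{The new scheme.}
Relate every $X\in\KK\setminus\FF$ to $A$ and to $\nt A$, symmetrically.
These events $X$ are proper, were not used, and differ from $A$ and $\nt A$.
After the extension:
\begin{itemize}
\item $I(A)=I(\nt A)=\KK$;
\item $I(X)=\{\emptyset,A,\nt A,\Omega\}$ for $X\in\KK\setminus\FF$;
\item all the other sets $I(\cdot)$ are unchanged.
\end{itemize}
So the new relation is a finite scheme.
The pair $(B,A)$ is settled by the union of the $K_{ab}$ with $a\subset B$.
\hfill$\Box\Box\Box$

\section{Proof: $\sigma$-complete models}\label{app:sigma}
We prove proposition~\ref{prop:sigma}. Let $(\BB,f)$ be a model of DBL.

\paragraph{Involutions.}
Let $A$ be proper.
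By~(\ref{eq:basic}) and~(\ref{eq:dbl}), every event $X$ can be written in exactly one way as
\[
X=(Y\cap A)\cup(Y'\setminus A)\qquad\mbox{with }Y,Y'\in I_f(A)\,,
\]
namely with $Y=f(X,A)$ and $Y'=f(X,\nt A)$.
This identifies $\BB$ with the product algebra $I_f(A)\times I_f(A)$.
Let $T_A$ exchange the two factors.
It is an involutive automorphism of $\BB$, it exchanges $A$ and $\nt A$, and its fixed events are those of $I_f(A)$.

\paragraph{The contradiction.}
Suppose that $\BB$ is $\sigma$-complete and has more than four elements.
Take a partition $A,B,C$ of $\Omega$ into non-empty events, and set $X=T_C(A)$.
Then $\emptyset\ne X\subset C$.
The group $G$ generated by $T_A$ and $T_B$ is countable, so the supremum
\[
Y=\bigcup_{g\in G}g(X)
\]
exists.
Automorphisms preserve suprema, so $T_A$ and $T_B$ fix $Y$.
Thus $Y\in I_f(A)\cap I_f(B)$.
By symmetry the subalgebra $I_f(Y)$ contains $A$ and $B$, hence $C$.
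By symmetry again $Y\in I_f(C)$, that is, $T_C(Y)=Y$.

We now compute $Y\cap C$ by the usual ping-pong argument.
Every element of $G$ is an alternating word in $T_A$ and $T_B$.
We have $T_A(B\cup C)=A$ and $T_B(A\cup C)=B$.
By induction, a non-empty alternating word sends $X$ into $A$ or into $B$, according to its leftmost letter.
Hence $X\subset Y\subset X\cup A\cup B$, and $Y\cap C=X$.
Therefore
\[
Y\setminus C=T_C(Y\cap C)=T_C(X)=A\,.
\]
But $T_B(X)$ is a non-empty subevent of $Y\cap B$, a contradiction.
\hfill$\Box\Box\Box$

\section{Proof: polynomials}\label{app:poly}
We prove proposition~\ref{prop:poly}.
Multiplying a monomial by $\pi_1+\dots+\pi_n$ does not change its values on $\Delta$.
So we may suppose that every $N_k$ is a sum, with repetitions, of monomials with coefficient one and of one common degree $d\ge1$.
List all these terms, for all $k$, as $m_1,\dots,m_q$.

Take a realization of $\pi$, and set $A_i=H(\sigma_i)$.
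All the choices below are made independently of $\pi$ and of the realization.

\paragraph{Variables.}
For each $i$, fix some $j\ne i$.
Formula~(\ref{eq:three}), for the partition $A_j,A_i,\nt(A_i\cup A_j)$, gives a copy $c_i$ in $A_j\subset\nt A_i$.
Write its ratio as $\mu_i(1-\pi_i)$, with $\mu_i>0$.
Then $d_i=t_{A_i}\circ c_i$ has ratio $\mu_i\pi_i$, and the union $e_i$ of $c_i$ and $d_i$ has ratio $\mu_i$.
With $\mu=\mu_1\cdots\mu_n$, the copy
\[
g_i=e_1\circ\dots\circ e_{i-1}\circ d_i\circ e_{i+1}\circ\dots\circ e_n
\]
has ratio $\mu\pi_i$.

\paragraph{Monomials.}
For $m=\pi_{i_1}\cdots\pi_{i_d}$, the copy $g_m=g_{i_1}\circ\dots\circ g_{i_d}$ has ratio $\mu^d m(\pi)$.

\paragraph{Sums.}
Let $u_1,u_2$ be the copies in $A_1,A_2$ given by~(\ref{eq:three}) for the partition $A_1,A_2,\nt(A_1\cup A_2)$, and let $\rho$ be their common ratio.
Choose $\ell$ with $2^\ell\ge q$, and distinct words $w_1,\dots,w_q$ of length $\ell$ in the letters $u_1,u_2$.
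Read as compositions, these words are copies of ratio $\rho^\ell$.
They are disjoint, by the composition rule applied at the first position where two words differ.
Hence the events
\[
E_j=\bigl(u_1\circ u_1\circ w_j\circ g_{m_j}\bigr)(\Omega)
\]
are disjoint, and $P(E_j)=\kappa\,m_j(\pi)$ with $\kappa=\rho^{\ell+2}\mu^d$.
They lie in $A_1$, and they miss the non-empty subevent $u_1\bigl(u_2(\Omega)\bigr)$ of $A_1$.

Each $E_j$ is obtained by a fixed sequence of Boolean operations and of maps $f(\cdot,D)$, where $D$ is a union of some but not all of the $A_i$.
So it is the value of a fixed proposition with antecedents of the required kind.
Take for $\alpha_k$ the disjunction of the propositions attached to the terms of $N_k$.
\hfill$\Box\Box\Box$

\section{Proof: semialgebraic constraints}\label{app:semialg}
We prove proposition~\ref{prop:semialg}.
Here \emph{semialgebraic} means defined by a finite Boolean combination of polynomial inequalities with integer coefficients.
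By the Tarski--Seidenberg theorem~\cite{tarski}, a coordinate projection of a semialgebraic set is semialgebraic.

\subsection{Every $Z(\phi)$ is semialgebraic}
Let $\Phi$ consist of $\Theta$ and the subformulas of $\phi$.
A \emph{certificate} for $\pi$ is a finite probability algebra $\FF$ with at most $2^{|\Phi|}$ atoms, a scheme on $\FF$, and a map $h:\Phi\to\FF$, such that:
\begin{itemize}
\item $h$ respects $\neg$ and $\rightarrow$, and $h(\phi)=\Omega$;
\item each $\sigma_i$, evaluated from $h$ on $\Theta$, has probability $\pi_i$;
\item for $(\chi|\psi)\in\Phi$, the event $h\bigl((\chi|\psi)\bigr)$ settles $\bigl(h(\chi),h(\psi)\bigr)$ if $h(\psi)$ is proper, and equals $h(\chi)$ otherwise.
\end{itemize}
A strict realization with $P(\phi)=1$ has $H(\phi)=\Omega$, and it gives a certificate.
Take the subalgebra generated by $H(\Phi)$, relate two of its proper events $X,A$ when $f(X,A)=X$, and use~(\ref{eq:basic}) and~(\ref{eq:dbl}).

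Conversely, take a certificate, and let $S$ be the countable semifield generated by the probabilities of the atoms of $\FF$.
Embed $\FF$ into $\CC_S$ by proposition~\ref{prop:semifield}.
The scheme becomes a finite scheme on $\CC_S$; take a completion.
By induction on the formulas, the assignment which agrees with $h$ on $\Theta$ agrees with $h$ on $\Phi$.
So $\pi\in Z(\phi)$.

If the probability is ignored, there are finitely many triples $(\FF,\bowtie,h)$ up to isomorphism.
For each triple, the conditions on $\pi$ and on the probabilities of the atoms are polynomial equations and inequalities with integer coefficients.
So $Z(\phi)$ is a finite union of projections of semialgebraic sets.

\subsection{Every semialgebraic subset of $\Delta$ is some $Z(\phi)$}
Let $Z\subset\Delta$ be semialgebraic.
There are integer polynomials $G_1,\dots,G_m$ and a set $\mathcal{E}\subset\{-,0,+\}^m$ such that a point $\pi\in\Delta$ lies in $Z$ exactly when the vector of signs of the $G_k(\pi)$ lies in $\mathcal{E}$.
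Write $G_k=N_k-M_k$, where $N_k,M_k$ are non-zero and have non-negative integer coefficients.
Set $N_0=M_0=1$, and $R_k=N_k/(N_k+M_k)$ for $0\le k\le m$.
For $k\ge1$, the polynomial $G_k$ has the sign of $R_k-R_0$ on $\Delta$.

Apply proposition~\ref{prop:poly} to $N_0,M_0,\dots,N_m,M_m$, and call the resulting propositions $\alpha_0,\alpha'_0,\dots,\alpha_m,\alpha'_m$.
Then $\phi_k=(\alpha_k|\alpha_k\vee\alpha'_k)$ has probability $R_k(\pi)$ in every realization of $\pi$.

\paragraph{Lemma.}
\emph{Every $\pi\in\Delta$ has a strict realization in which $H(\phi_0),\dots,H(\phi_m)$ are totally ordered by inclusion.}
\begin{proof}
Let $S$ be the positive part of the field $\mathbb{Q}(\pi_1,\dots,\pi_n)$.
In $\CC_S$, choose a partition $A_1,\dots,A_n$ with probabilities $\pi_1,\dots,\pi_n$, to interpret the $\sigma_i$.

\emph{Fixing the antecedents.}
Start from the empty scheme.
Apply proposition~\ref{prop:step} to the conditional subformulas of the $\alpha_k$ and $\alpha'_k$, innermost first.
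The resulting finite scheme fixes the value $X_k$ of $\alpha_k$ and the value $U_k$ of $\alpha_k\vee\alpha'_k$ in all its completions.
A completion exists, so proposition~\ref{prop:poly} applies to these values.
Thus the $U_k$ are non-empty and disjoint, their union is strictly contained in $A_1$, and $P_{U_k}(X_k)=R_k(\pi)$.

Let $\UU$ be the algebra with atoms $U_0,\dots,U_m$ and $W=\nt(U_0\cup\dots\cup U_m)$.
We claim that no proper element of $\UU$ is used.
The used events are closed under complement, so it suffices to consider a non-empty event strictly contained in $A_1$.
Such an event is not a union of $A_i$'s.
Nor is it stochastically independent of a proper union of $A_i$'s, since it lies inside that union or inside its complement.
But every pair of the scheme has such a union as a member. This proves the claim.

\emph{Building a chain.}
Let $\FF$ be a finite subalgebra containing $\UU$ and the used events.
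Let $\mathcal{D}$ be the partition of $\Omega$ formed by the $U_k$ and by the atoms of $\FF$ inside $W$.
Let $q_1<\dots<q_r$ be the distinct numbers among the $R_k(\pi)$.
They lie in $(0,1)$, and the successive differences of $0,q_1,\dots,q_r,1$ belong to $S$.

By splitting, choose in each $D\in\mathcal{D}$ a chain $D^1\subset\dots\subset D^r\subset D$ with $P_D(D^j)=q_j$.
For $D=U_k$, split $X_k$ and $U_k\setminus X_k$ separately, so that $D^j=X_k$ when $q_j=R_k(\pi)$.
Set $Y^j=\bigcup_{D\in\mathcal{D}}D^j$, and let $\YY$ be the algebra generated by the chain $Y^1\subset\dots\subset Y^r$.

Each atom of $\YY$ has the same positive relative probability in all the $D\in\mathcal{D}$.
So $\YY$ and $\UU$ are stochastically independent.
Moreover, a proper element of $\YY$ cuts each atom of $\FF$ inside the non-empty event $W$.
It is therefore outside $\FF$, so it is unused and is not in $\UU$.

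\emph{Completing.}
Relate every proper element of $\UU$ to every proper element of $\YY$, symmetrically.
The sets $I(\cdot)$ of these elements become $\YY$ and $\UU$ respectively, and the others are unchanged.
So this is a finite scheme.
It settles $(X_k,U_k)$ by the event $Y^j$ with $q_j=R_k(\pi)$.
In any completion, every $H(\phi_k)$ is therefore a member of the chain.
\end{proof}

\paragraph{The proposition.}
In a model of DBL, $H\bigl((\psi|\psi)\bigr)$ equals $\emptyset$ if $H(\psi)=\emptyset$, and equals $\Omega$ otherwise.
Hence
\[
\delta_{kl}=\bigl(\phi_k\wedge\neg\phi_l\,\big|\,\phi_k\wedge\neg\phi_l\bigr)
\]
has the value $\emptyset$ if $H(\phi_k)\subset H(\phi_l)$, and the value $\Omega$ otherwise.
For $1\le k\le m$, set
\[
\chi_k^{+}=\delta_{k0}\wedge\neg\delta_{0k}\,,\qquad
\chi_k^{-}=\neg\delta_{k0}\wedge\delta_{0k}\,,\qquad
\chi_k^{0}=\neg\delta_{k0}\wedge\neg\delta_{0k}\,.
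\]
These propositions take only the values $\emptyset$ and $\Omega$.
They say respectively that $H(\phi_k)$ strictly contains $H(\phi_0)$, is strictly contained in it, or equals it.
So, in a strict realization of $\pi$, the equality $H(\chi_k^{\varepsilon})=\Omega$ implies that $G_k(\pi)$ has the sign $\varepsilon$.
In the realization of the lemma, the converse holds as well.
Therefore $Z=Z(\phi)$ for
\[
\phi=\bigvee_{\varepsilon\in\mathcal{E}}\ \bigwedge_{k=1}^{m}\chi_k^{\varepsilon_k}\,,
\]
where an empty disjunction is $\bot$.
\hfill$\Box\Box\Box$

\end{document}
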